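# Minimax Rates for Measuring the Joint Dependence of Latent Position Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Hilbert–Schmidt independence criterion (GHSIC) measures the dependence among the latent positions of $M\ge2$ random graphs on $n$ common nodes. Wen and Szabó (2026) estimate it from the adjacency matrices at a rate that is at best $\tilde{\mathcal O}(n^{-1/3})$, and they ask for faster estimators and for lower bounds. We provide both. (i) When the graphs may be correlated edge by edge, the minimax rate is exactly $(n\log^4 n)^{-1/2+1/(4\alpha)}$ for kernel eigenvalues $\mathcal O(j^{-\alpha})$, and $\sqrt{\log n/n}\,/(\log\log n)^2$ for exponentially decaying eigenvalues. Both rates are attained in polynomial time. (ii) A simpler estimator attains them up to logarithmic factors under any coupling of the graphs. (iii) When the graphs are independent given the latent positions, the minimax rate is $n^{-1/2}$. No eigengap, density or compactness condition is needed.

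**Keywords:** Hilbert–Schmidt independence criterion, latent position random graph, minimax rate, polynomial approximation, moment matching

## 1 Introduction

The Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005; Pfister et al., 2018) compares a joint distribution with the product of its marginals in a reproducing kernel Hilbert space (RKHS). When the Gram matrices are observed, it can be estimated at the rate $n^{-1/2}$, which is optimal (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). In a latent position random graph (LPRG), one observes only a Bernoulli variable for each off-diagonal entry of the Gram matrix.

Wen, Wang and Zhu (2023) proved that HSIC can be estimated consistently from two LPRGs. Wen and Szabó (2026) defined GHSIC for $M\ge2$ graphs and gave what are, to our knowledge, the only rates so far. Their estimator plugs in adjacency spectral embeddings. Its stated error is $\tilde{\mathcal O}(n^{-1/3})$ under exponential eigenvalue decay. Under decay of order $j^{-\alpha}$ with $\alpha>(1+\sqrt6)/2$, it is $\tilde{\mathcal O}(n^{-f(\alpha)})$, where
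$$f(\alpha)=\frac{2\alpha+1}{6\alpha+5}-\frac1{2\alpha}.$$

Their model prescribes the law of each graph and leaves the coupling between graphs free. This freedom matters, because layers of a network can be correlated edge by edge even given the latent positions (Shen et al., 2019; Song et al., 2023). We show that the cost of not observing the Gram matrices comes from separating this correlation from latent dependence. Our **contributions** are as follows.

1. Under arbitrary coupling, we prove a high-probability bound that gives the rates $n^{-1/2+1/(4\alpha)}$ and $\sqrt{\log n/n}$.
2. Under edgewise coupling, we determine the minimax rates up to constants, for every $M\ge2$. Over all LPRGs, with no spectral assumption, the rate is $n^{-1/4}/\log n$.
3. For conditionally independent graphs, a short argument gives the minimax rate $n^{-1/2}$.

The proofs build on several known ideas.

- First- and higher-order bias corrections come from Bickel and Ritov (1988) and Robins et al. (2008).
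- Spectral denoising of graphs comes from Chatterjee (2015) and Xu (2018).
- The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999) and Cai and Low (2011). Our Chebyshev construction follows Wu and Yang (2019). Kong and Valiant (2017, 2018) and Thépaut and Verzelen (2021) applied polynomial methods to spectral functionals, and theirs is the closest work in technique.
- Self-avoiding paths of logarithmic length, computed by color coding, were used for block models by Hopkins and Steurer (2017).

Our setting has unknown noise covariances, eigenvalues far above the noise level, and an entrywise product of $M$ matrices. The main new ingredient is a deflation that removes the large eigenvalues while keeping the remainder positive semi-definite and entrywise bounded.

Section 2 sets up the problem, Section 3 gives the estimators and the results, and Section 4 concludes. All proofs are in the supplement.

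## 2 Problem Formulation

**Notations.** Let $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\preceq$ for the positive semi-definite order. The map $\mathrm{cl}(x)=\min\{1,\max\{0,x\}\}$ acts entrywise on matrices. The Chebyshev polynomial of degree $L$ is $\mathsf T_L$. The letter $C$ denotes a constant that depends only on $M$ and may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

For $m\in[M]$, let $k^m:\mathcal X^m\times\mathcal X^m\to[0,1]$ be a measurable kernel with a separable RKHS and canonical feature map $\phi^m$. The latent positions $X_i=(X_i^m)_{m\in[M]}$, $i\in[n]$, are i.i.d. with law $\mathbb P$. The target is
$$H=\mathrm{GHSIC}_k(\mathbb P)=\Big\|\mathbb E\otimes_{m}\phi^m(X_1^m)-\otimes_m\mathbb E\phi^m(X_1^m)\Big\|.$$
Let $\lambda_1^m\ge\lambda_2^m\ge\cdots$ be the eigenvalues of $\Gamma^m=\mathbb E[\phi^m(X^m_1)\otimes\phi^m(X_1^m)]$, or equivalently of the integral operator of $k^m$. They sum to at most one.

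Let $K^m=[k^m(X_i^m,X_j^m)]_{i,j=1}^n$, diagonal included. We observe only symmetric matrices $A^m\in\{0,1\}^{n\times n}$ with zero diagonal, called layers, and we set $E^m=A^m-K^m$. Each assumption below is stronger than the previous one.

**Assumption 1 (arbitrary coupling).** Given $(X_i)_{i=1}^n$, for each $m$ the entries $A^m_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(K^m_{ij})$ variables.

**Assumption 2 (edgewise coupling).** In addition, the vectors $(A^m_{ij})_{m\in[M]}$, $i<j$, are independent given $(X_i)_{i=1}^n$. The dependence within each vector is arbitrary and unknown.

**Assumption 3 (no coupling).** In addition, the layers are independent given $(X_i)_{i=1}^n$.

**Remark.** Assumption 1 is the model of Wen and Szabó, with the conditioning understood to be on all latent positions. Their displayed definition conditions layer $m$ only on $(X^m_i)_i$. Taken literally, this would let the edge noise of one layer encode the positions of another. No uniform rate faster than $n^{-1/4}$ is then possible, even for kernels of rank two (Section B.2.4).

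For a sequence $\omega=(\omega_j)_{j\ge1}$ and $h\in\{1,2,3\}$, the minimax risk is
$$\mathfrak R_n^{(h)}(\omega)=\inf_{\hat H}\ \sup\ \big[\mathbb E(\hat H-H)^2\big]^{1/2}.$$
The supremum runs over all models that satisfy Assumption $h$ and have $\lambda_j^m\le\omega_j$ for all $j$ and $m$.

## 3 Proposed Estimators

Define
$$T=\frac1{n(n-1)}\sum_{i\ne j}\prod_mK^m_{ij},\qquad V(A)=\prod_m\Big(\frac1{n^2}\sum_{i,j}A^m_{ij}\Big)-\frac2n\sum_i\prod_m\Big(\frac1n\sum_jA^m_{ij}\Big).$$
Any estimator $\hat T$ of $T$ gives an estimator of $H$:
$$\hat H=\big[\max\{0,\ \mathrm{cl}(\hat T)+V(A)\}\big]^{1/2}.\tag{1}$$

**Lemma 1 (Reduction to $T$).** *Under Assumption 1, for every $x\ge1$,*
$$(\hat H-H)^2\le2|\hat T-T|+Cx/n$$
*with probability at least $1-Ce^{-x}$. Consequently, $\mathbb E(\hat H-H)^2\le2\,\mathbb E|\hat T-T|+C/n$.*

To estimate $T$ we use the corrected product
$$\mathsf S(a,z)=\sum_ma^m\prod_{l\ne m}z^l-(M-1)\prod_mz^m,\qquad a,z\in\mathbb R^M.$$
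For any $p\in\mathbb R^M$, expanding in the differences $z^m-p^m$ gives
$$\mathsf S(a,z)-\prod_mp^m=\sum_m(a^m-p^m)\prod_{l\ne m}z^l+\sum_{J\subseteq[M],\,|J|\ge2}(1-|J|)\prod_{m\in J}(z^m-p^m)\prod_{m\notin J}p^m.\tag{2}$$

**Direct estimator.** Let $\hat H^{\rm dir}$ be (1) with $\hat T$ the average of $\prod_mA^m_{ij}$ over $i\ne j$.

**Spectral estimator.** Fix $d\in[n]$. Let $\tilde K^m$ keep the $d$ eigenvalues of $A^m$ that are largest in absolute value. Let $\hat H^{\rm sp}_d$ be (1) with $\hat T$ the average of $\mathsf S\big((A^m_{ij})_m,(\mathrm{cl}\,\tilde K^m_{ij})_m\big)$ over $i\ne j$.

**Path estimator.** Fix an integer $1\le L\le\log n$, and put
$$N=\lfloor n/(3M)\rfloor,\qquad\tau=N^{-1/2},\qquad s=\lfloor N/(2L+2)\rfloor,\qquad\kappa=2^{14},$$
$$g(x)=\frac{1-\mathsf T_{L+1}(1-2x)}{2(L+1)^2x}=\sum_{l=0}^Lg_lx^l,\qquad g_0=1.$$

1. *Allocation.* A *group* is a set of $s$ nodes. Choose two groups $I_a,I_b$, shared by all layers. Give each layer its own set $I_0$ of $N$ *anchors* and its own groups $I'_a,I'_b,I_1,I_1',\dots,I_L,I_L'$. All these sets, over all layers, are disjoint. The pair $(I_u,I'_u)$ is called *cell* $u$, for $u\in\{a,b\}\cup[L]$. Steps 2–4 are run in each layer, with the index $m$ suppressed.

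2. *Embedding.* Let $(\hat\lambda_j,\hat v_j)_{j\le\hat d}$ be the orthonormal eigenpairs of $A_{I_0I_0}/N$ with $\hat\lambda_j\ge10\tau$. Let $\Theta$ have columns $\hat\lambda_j^{-1/2}\hat v_j$. For a node $i$ in a cell, put $\psi_i=N^{-1/2}\Theta^\top A_{I_0,i}$.

3. *Deflation.* Let $\Psi_u$ and $\Psi'_u$ have the rows $s^{-1/2}\psi_i^\top$ for $i\in I_u$ and $i\in I_u'$, respectively. Put
$$S_u=\Psi_u'^\top\Psi_u'+\tau\,\mathrm{Id},\qquad P_u=\Psi_uS_u^{-1}\Psi_u'^\top,\qquad Q_u=[\mathrm{Id},\,-P_u]\in\mathbb R^{s\times2s},$$
with $P_u=0$ if $\hat d=0$. For $u\ne v$, let $R_{uv}=s^{-1}Q_uA_{uv}Q_v^\top$, where $A_{uv}$ is the $2s\times2s$ block of $A$ between cells $u$ and $v$.

4. *Paths.* Let $U_0=R_{ab}$. For $l\in[L]$, let $U_l$ be the average of $R_{at_1}R_{t_1t_2}\cdots R_{t_lb}$ over all tuples of distinct $t_1,\dots,t_l\in[L]$. Put
$$\hat K=A_{I_aI_b}-s\sum_{l=0}^Lg_l(\kappa\tau)^{-l}U_l.$$
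The block $A_{I_aI_b}$ cancels from $\hat K$, because
$$A_{I_aI_b}-sU_0=A_{I_aI_b'}P_b^\top+P_aA_{I_a'I_b}-P_aA_{I'_aI_b'}P_b^\top.\tag{3}$$

5. *Aggregation.* For the allocation $\pi$ chosen in Step 1, put
$$\hat T_\pi=\mathrm{cl}\Big(s^{-2}\sum_{e\in I_a\times I_b}\mathsf S\big((A^m_e)_m,(\hat K^m_e)_m\big)\Big).$$
Let $\hat H_L^{\rm path}$ be (1) with $\hat T$ the average of $\hat T_\pi$ over $n^2$ independent, uniformly random allocations.

Step 3 removes the part of the spectrum above order $n^{-1/2}$. Step 4 then corrects for the remaining eigenvalues, down to order $n^{-1/2}L^{-2}$.

### 3.1 Main Results

**Theorem 2 (Error bounds).** *Let $M\ge2$, $n\ge2$ and $\eta\in(0,1)$.*

*(i) Under Assumption 1, for every $d\in[n]$, with probability at least $1-\eta$,*
$$|\hat H_d^{\rm sp}-H|\lesssim\sqrt{\frac{d+\log(e/\eta)}n}+\max_m\Big(\sum_{j>d}(\lambda_j^m)^2\Big)^{1/2}.$$

*(ii) Under Assumption 2, for $n\ge n_0(M)$ and $1\le L\le\log n$,*
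$$\mathbb E(\hat H_L^{\rm path}-H)^2\le C\varepsilon_L^2+\frac{C^L}n,\qquad\text{where}\quad\varepsilon_L^2=\max_m\sum_{j\ge1}\min\Big\{\lambda_j^m,\frac1{L^2\sqrt n}\Big\}^2.$$

*(iii) Under Assumption 3, $|\hat H^{\rm dir}-H|\lesssim\sqrt{\log(e/\eta)/n}$ with probability at least $1-\eta$.*

**Theorem 3 (Minimax rates).** *Fix $M\ge2$, $\Lambda\ge1$, $\alpha\ge1$ and $\gamma>0$. The following hold as $n\to\infty$, with constants depending only on these parameters.*

*(i) If $\omega_j=\Lambda j^{-\alpha}$, then*
$$\mathfrak R^{(2)}_n(\omega)\asymp(n\log^4n)^{-\frac12+\frac1{4\alpha}},\qquad\mathfrak R^{(2)}_n(\omega)\le\mathfrak R^{(1)}_n(\omega)=\mathcal O\big(n^{-\frac12+\frac1{4\alpha}}\big).$$

*(ii) If $\omega_j=\Lambda e^{-\gamma(j-1)}$, then*
$$\mathfrak R^{(2)}_n(\omega)\asymp\frac{\sqrt{\log n}}{\sqrt n\,(\log\log n)^2},\qquad\mathfrak R^{(2)}_n(\omega)\le\mathfrak R^{(1)}_n(\omega)=\mathcal O\Big(\sqrt{\frac{\log n}n}\Big).$$

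*(iii) In both cases, $\mathfrak R_n^{(3)}(\omega)\asymp n^{-1/2}$.*

**Remarks (assumptions).**

- Theorem 2 drops the conditions that Wen and Szabó impose on degrees, eigengaps, simple eigenvalues, universality, compactness, support and boundedness of the estimated features.
- Their bound also contains the factor $\|(\Gamma^m)^{-1/2}\|$, which is infinite when $\Gamma^m$ has infinite rank. We compare with their rates as stated and do not use their theorem.
- Our upper bounds are uniform over classes that contain the spectra they consider. Our lower bounds are worst-case statements over these classes, and they use finite-rank kernels that depend on $n$.

**Remarks (convergence rates).**

| Eigenvalues | Wen and Szabó | Assumption 1 (upper bound) | Assumption 2 (minimax) |
|---|---|---|---|
| unrestricted | none | $n^{-1/4}$ | $n^{-1/4}/\log n$ |
| $j^{-2}$ | $\tilde{\mathcal O}(n^{-3/68})$ | $n^{-3/8}$ | $n^{-3/8}/\log^{3/2}n$ |
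| $j^{-\alpha}$ | $\tilde{\mathcal O}(n^{-f(\alpha)})$ | $n^{-\frac12+\frac1{4\alpha}}$ | $(n\log^4n)^{-\frac12+\frac1{4\alpha}}$ |
| exponential | $\tilde{\mathcal O}(n^{-1/3})$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}\,/(\log\log n)^2$ |

- The first row is the case $\alpha=1$, since $\lambda_j^m\le1/j$ always holds. The second row covers their example of the Laplacian kernel on $[0,1]$.
- The exponent improves for every $\alpha$, because $f(\alpha)<\frac13-\frac1{2\alpha}$.

**Remarks (computational complexity).** For $J\subseteq[L]$ and $u\in J$, consider the sum of the path products that start at $a$, visit exactly $J$ and end at $u$. It is obtained from the corresponding sums for $J\setminus\{u\}$ with at most $L$ matrix multiplications. All the $U_l$ therefore cost $\mathcal O(2^LL^2)$ multiplications per layer and allocation, which is polynomial in $n$. The constants in the path estimator are large, and its role is to identify the rate. The spectral estimator needs only one truncated eigendecomposition per layer.

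## 4 Conclusions

GHSIC can be estimated faster than previously known, and we have found the optimal exponent of $n$ in all three coupling models. Under edgewise coupling and under no coupling, the bounds match up to constants. Under arbitrary coupling a gap remains, of a factor $\log^{2-1/\alpha}n$ for polynomial decay and $(\log\log n)^2$ for exponential decay. We leave open this gap, data-driven choices of $d$ and $L$, and the optimal separation rate for testing $H=0$.

# Supplement

Section A collects external results. Section B contains our lemmas and proofs, and Section C chooses $d$ and $L$.

## A External Results

We use Hoeffding's inequality and the following standard facts.

- *Nets* (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^q$ has a $1/4$-net of size at most $9^q$. For a matrix $B$, $\|B\|\le2\max|x^\top By|$ over such nets. If $B$ is symmetric, one may take $x=y$.
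- *Means* (from McDiarmid's inequality). The mean of $n$ i.i.d. Hilbert space vectors of norm at most one is within $(1+\sqrt{2x})/\sqrt n$ of its expectation with probability at least $1-e^{-x}$.
- *Efron–Stein inequality.* If $F$ is a Hilbert space valued function of independent variables, then $\mathbb E\|F-\mathbb EF\|^2\le\frac12\sum_i\mathbb E\|F-F^{(i)}\|^2$, where $F^{(i)}$ has the $i$-th variable resampled.
- *Chebyshev's extremal property.* If $p$ is a polynomial of degree at most $L$ and $0<t<b$, then $|p(0)|\le\mathsf T_L\big(\frac{b+t}{b-t}\big)\max_{[t,b]}|p|$.

**Lemma 4 (Operator Bernstein inequality; Minsker, 2017, Theorem 3.1 in the form following (3.9), and Section 3.2).** *Let $W_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|W_i\|\le U$ and $\|\sum_i\mathbb EW_i^2\|\le\sigma^2$. If $y>0$ and $y^2\ge\sigma^2+Uy/3$, then*
$$\Pr\Big(\Big\|\sum_iW_i\Big\|>y\Big)\le14\,\frac{\operatorname{tr}\sum_i\mathbb EW_i^2}{\sigma^2}\exp\Big(-\frac{y^2/2}{\sigma^2+Uy/3}\Big).$$

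The next statement combines Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) with the metric entropy bound $Cnd\log(C\rho/\epsilon)$ that follows from Candès and Plan (2011, Lemma 3.1).

**Lemma 5 (Chaining over low-rank matrices).** *Let $\xi$ be a centered, continuous process indexed by $(M-1)$-tuples $B=(B^l)$ of $n\times n$ matrices of rank at most $2d$ and Frobenius norm at most $2\rho$. Suppose that $\xi(B)-\xi(B')$ has sub-Gaussian norm at most $C\sum_l\|B^l-B'^l\|_F$. Then $\sup_B|\xi(B)-\xi(0)|\lesssim\rho(\sqrt{nd}+\sqrt x)$ with probability at least $1-2e^{-x}$.*

## B Own Results

### B.1 Lemmas to the Proofs of Theorems 2 and 3

We first record a standard bound with explicit constants.

**Lemma 6 (Noise norm).** *For a fixed set $I$ of $q$ nodes, $\|E^m_{II}\|\le5\sqrt q$ with probability at least $1-2e^{-q}$.*

*Proof.* Let $E^\circ$ be the off-diagonal part of $E^m_{II}$. For a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top E^\circ x|>2\sqrt q)\le2e^{-4q}$. A union bound over a net gives $\|E^\circ\|\le4\sqrt q$ with the stated probability. The diagonal adds at most one. ∎

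#### B.1.1 Deflation

In Lemmas 7–10 we fix an allocation and one layer, drop the index $m$, and take $n\ge n_0(M)$. Write $\phi_i=\phi(X_i)$. For a node set $I$, let $\Phi_If=|I|^{-1/2}(\langle\phi_i,f\rangle)_{i\in I}$. Call $I$ *regular* if
$$\tfrac12(\Gamma+\tau)\preceq\Phi_I^*\Phi_I+\tau\preceq\tfrac32(\Gamma+\tau).$$
Any two regular sets $I,I'$ satisfy
$$\|\Phi_If\|^2\le3\|\Phi_{I'}f\|^2+2\tau\|f\|^2.\tag{4}$$

The *anchor data* are the positions of the anchors and the edges among them, in this layer. Put
$$G=\Phi_{I_0}\Phi_{I_0}^*=K_{I_0I_0}/N,\qquad F=\Phi_{I_0}^*\Theta,$$
and let $\Pi$ project onto the orthogonal complement of the range of $F$. Then
$$\psi_i=F^*\phi_i+\zeta_i,\qquad\zeta_i=N^{-1/2}\Theta^\top E_{I_0,i}.$$
Given the anchor data, the pairs $(\phi_i,\psi_i)$ of the nodes in the cells are i.i.d.

Call the anchors *good* if $I_0$ is regular and $\|A_{I_0I_0}/N-G\|\le5\tau$. For a group $I$, let $Z_I$ have the rows $s^{-1/2}\zeta_i^\top$, $i\in I$. Call $I$ *good* if it is regular, $\|Z_I\|\le2\sqrt\tau$, and $\max_{i\in I}\|\zeta_i\|\le2$. A cell is good if both of its groups are.

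**Lemma 7 (Good events).** *The anchors are good with probability at least $1-n^{-10}$. In that case*
$$\hat d\le\sqrt N,\qquad\tfrac12\mathrm{Id}\preceq F^*F\preceq\tfrac32\mathrm{Id},\qquad\|\Phi_{I_0}\Pi\|^2\le15\tau,$$
*and, given the anchor data, each group is good with probability at least $1-n^{-10}$.*

*Proof.* For a set of $q$ nodes, apply Lemma 4 to the centered versions of $(\Gamma+\tau)^{-1/2}(\phi_i\otimes\phi_i)(\Gamma+\tau)^{-1/2}$, with $U=1/\tau$, $\sigma^2=q/\tau$ and $y=q/2$. The trace in that lemma is at most $q/\tau^2$. Regularity therefore fails with probability at most $14\tau^{-1}e^{-q\tau/10}$. For $q\in\{s,N\}$ we have $q\tau\gtrsim\sqrt n/\log n$. With Lemma 6, this proves the first claim.

Now let the anchors be good. By Weyl's inequality, $G$ has $\hat d$ eigenvalues of size at least $5\tau$. Since $\operatorname{tr}G\le1$, we get $\hat d\le\sqrt N$. Next, $\|\Theta\|^2\le1/(10\tau)$, so
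$$\|F^*F-\mathrm{Id}\|=\|\Theta^\top(G-A_{I_0I_0}/N)\Theta\|\le1/2.$$
Since $\Theta^\top\Phi_{I_0}\Pi=0$, the range of $\Phi_{I_0}\Pi$ is orthogonal to all the $\hat v_j$. Any unit vector $x$ orthogonal to them has $x^\top Gx\le10\tau+5\tau$. This gives the bound on $\Phi_{I_0}\Pi$.

Finally, condition on the anchor data and on all positions. For unit vectors $x,y$, Hoeffding's inequality gives
$$\Pr(|x^\top Z_Iy|>\sqrt\tau)\le2e^{-20s},\qquad\Pr(|y^\top\zeta_i|>1)\le2e^{-20\sqrt N}.$$
Take union bounds over nets of sizes $9^{s+\hat d}$ and $9^{\hat d}$, and over $i\in I$, using $\hat d\le\sqrt N\le s$. ∎

For a cell $u$, define
$$\beta_u=S_u^{-1}\Psi_u'^\top\Phi_{I'_u},\qquad Y_u=\Phi_{I_u}-P_u\Phi_{I_u'}=\Phi_{I_u}-\Psi_u\beta_u,\qquad\Omega_u=Y_u^*Y_u.$$
The rows of $Y_u$ are $s^{-1/2}r_i$, where $r_i=\phi_i-\beta_u^*\psi_i$ for $i\in I_u$. Thus $r_i$ is the residual of a ridge regression of $\phi$ on $\psi$, fitted on $I_u'$.

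**Lemma 8 (Deflated features).** *If the anchors and cell $u$ are good, then*
$$\|\Psi_uS_u^{-1/2}\|\le8,\qquad\|P_u\|\le8,\qquad\|\beta_u\|\le14,\qquad\|Y_u\|^2\le\kappa\tau.$$
*Moreover, $\|\psi_i\|\le4$ throughout the cell, and $\|r_i\|\le57$ for $i\in I_u$.*

*Proof.* Drop the index $u$, and mark quantities of $I_u'$ by a prime. We have $\Psi=\Phi F+Z$ and $\Psi'=\Phi'F+Z'$. For any $y$,
$$\|\Psi y\|\overset{(a)}\le\sqrt3\|\Phi'Fy\|+(\sqrt3+2)\sqrt\tau\|y\|\overset{(b)}\le\sqrt3\|\Psi'y\|+(3\sqrt3+2)\sqrt\tau\|y\|\overset{(c)}\le8\|S^{1/2}y\|.$$
Here (a) uses (4) and the bounds on $F$ and $Z$, (b) uses the bound on $Z'$, and (c) is the Cauchy–Schwarz inequality. Since $\|S^{-1/2}\Psi'^\top\|\le1$, the first two claims follow.

Let $F^+=(F^*F)^{-1}F^*$, so that $\|F^+\|\le\sqrt2$ and $FF^++\Pi=\mathrm{Id}$. Then
$$\Phi=\Psi F^++\Delta,\qquad\Delta=\Phi\Pi-ZF^+.$$
By (4) and Lemma 7, $\|\Phi\Pi\|^2\le47\tau$, and hence $\|\Delta\|\le10\sqrt\tau$. The same holds for $\Delta'$. Substituting $\Phi'=\Psi'F^++\Delta'$ gives
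$$\beta-F^+=S^{-1}(\Psi'^\top\Delta'-\tau F^+),\qquad\text{so}\qquad\|S^{1/2}(\beta-F^+)\|\le12\sqrt\tau.$$
It follows that $\|\beta\|\le14$. Also, $Y=\Delta-\Psi(\beta-F^+)$ has norm at most $106\sqrt\tau\le\sqrt{\kappa\tau}$. Finally, $\|\psi_i\|\le\sqrt{3/2}+2\le4$ and $\|r_i\|\le1+14\cdot4$. ∎

**Lemma 9 (Residual covariance).** *Condition on good anchor data, and let $\Omega=\mathbb E[\Omega_u\mid u\text{ is good}]$, which does not depend on $u$. Then*
$$0\preceq\Omega\preceq\kappa\Gamma,\qquad\|\Omega\|\le\kappa\tau,\qquad\mathbb E\big[\|\Omega_u-\Omega\|_F^2\,\big|\,u\text{ is good}\big]\lesssim1/s.$$

*Proof.* On a good cell, $\Omega_u\preceq2\Phi^*\Phi+128\,\Phi'^*\Phi'$. A cell is good with probability at least $1/2$, so $\Omega\preceq260\,\Gamma$. The norm bound follows from Lemma 8.

For the last claim, it suffices to show that $\mathbb E\|\Omega_u-\mathbb E\Omega_u\|_F^2\lesssim1/s$, because conditioning on an event of probability at least $1/2$ at most doubles a variance. We use the Efron–Stein inequality. Resample one of the $2s$ pairs $(\phi_i,\psi_i)$, and mark the new quantities by a tilde. Suppose first that both versions of the cell are good.

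- If $i\in I_u$, one term of $\Omega_u=s^{-1}\sum_jr_j\otimes r_j$ changes, so $\|\Omega_u-\tilde\Omega_u\|_F\lesssim1/s$.
- If $i\in I'_u$, the equations defining $\beta$ and $\tilde\beta$ give
$$S(\beta-\tilde\beta)=\Psi'^\top(\Phi'-\Psi'\tilde\beta)-\tilde\Psi'^\top(\tilde\Phi'-\tilde\Psi'\tilde\beta).$$
All nodes other than $i$ cancel on the right, which leaves two rank-one operators of norm at most $C/s$. Since $\|\Psi S^{-1}\|\le8\tau^{-1/2}$, we get $\|Y-\tilde Y\|_F\lesssim\tau^{-1/2}/s$. Hence
$$\|\Omega_u-\tilde\Omega_u\|_F\le(\|Y\|+\|\tilde Y\|)\,\|Y-\tilde Y\|_F\lesssim1/s.$$

The remaining event has probability at most $4n^{-10}$. We always have $\|\Psi\|\le\tau^{-1/2}$ and $\|P\|\le1/\tau$, so $\|\Omega_u\|_F\le(1+1/\tau)^2\le4n$. Each resampling therefore contributes at most $C/s^2$ in mean square. Summing over the $2s$ nodes finishes the proof. ∎

#### B.1.2 Paths

We have $g(\sin^2\theta)=\sin^2((L+1)\theta)/((L+1)^2\sin^2\theta)$. The polynomial $\mathsf T_{L+1}(1-2x)$ has only positive roots, so the absolute values of its coefficients sum to $\mathsf T_{L+1}(3)\le6^{L+1}$. Therefore
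$$0\le g(x)\le\min\{1,(L^2x)^{-1}\}\quad\text{on }[0,1],\qquad\sum_l|g_l|\le6^L.\tag{5}$$

**Lemma 10 (Bias and covariance).** *Condition on good anchor data. When cells $a$ and $b$ are good, put*
$$B=s\,Y_a\,g\big(\Omega/(\kappa\tau)\big)\,Y_b^*,\qquad\Xi=\hat K-K_{I_aI_b}+B.$$

*(i) We have $\max_e|B_e|\le C$ and $\mathbb E[\mathbf 1\{a,b\text{ good}\}\|B\|_F^2]\lesssim s^2\varepsilon_L^2$.*

*(ii) Condition further on the pairs $(\phi_i,\psi_i)$ in the good cells $a,b$, and on the event that cells $1,\dots,L$ are good. Then $\Xi$ is centered, and the $s^2\times s^2$ covariance matrix $\Sigma$ of its entries satisfies*
$$\max_{e,e'}|\Sigma_{ee'}|\le C^L,\qquad\|\Sigma\|_F\le C^Ls.$$

*Proof.* (i) Write $\bar g=g(\Omega/(\kappa\tau))$. By (5), $\|\bar g\|\le1$, so $B_{ij}=\langle r_i,\bar gr_j\rangle$ is bounded. Next, $s^{-2}\|B\|_F^2=\operatorname{tr}(\bar g\Omega_a\bar g\Omega_b)$, and the two cells are independent. The expectation in (i), divided by $s^2$, is thus at most
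$$\operatorname{tr}(\bar g\Omega\bar g\Omega)\overset{(a)}\le\sum_j\min\{\lambda_j(\Omega),\kappa\tau/L^2\}^2\overset{(b)}\le\kappa^2\sum_j\min\{\lambda_j,\tau/L^2\}^2\lesssim\varepsilon_L^2,$$
where (a) is (5) and (b) is Lemma 9.

(ii) Let $\mathcal G$ contain the anchor data and the pairs $(\phi_i,\psi_i)$ of all cells. We have
$$R_{uv}=Y_uY_v^*+D_{uv},\qquad D_{uv}=s^{-1}Q_uE_{uv}Q_v^\top=D_{vu}^\top.$$
Given $\mathcal G$, the $D_{uv}$ are centered and independent across unordered pairs $\{u,v\}$. A path uses each pair at most once, so
$$\mathbb E[\Xi\mid\mathcal G]=-s\sum_{l=1}^L\frac{g_l}{(\kappa\tau)^l}\operatorname*{avg}_{\mathbf t}\,Y_a\big(\Omega_{t_1}\cdots\Omega_{t_l}-\Omega^l\big)Y_b^*.\tag{6}$$
Under our conditioning, $\Omega_1,\dots,\Omega_L$ are i.i.d. with mean $\Omega$. Hence $\Xi$ is centered. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ is the covariance of (6) and $\Sigma''$ is the expected conditional covariance given $\mathcal G$.

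**Term $\Sigma'$.** By Lemma 8 and (5), every entry of (6) is at most $C^L$ in absolute value. The same then holds for $\Sigma'$. Telescoping gives
$$\|\Omega_{t_1}\cdots\Omega_{t_l}-\Omega^l\|_F\le(\kappa\tau)^{l-1}\sum_{j=1}^l\|\Omega_{t_j}-\Omega\|_F.$$
Since $\|Y_a\|\|Y_b\|\le\kappa\tau$, Lemma 9 shows that the expected squared Frobenius norm of (6) is at most $C^Ls$. Thus $\|\Sigma'\|_F\le\operatorname{tr}\Sigma'\le C^Ls$.

**Term $\Sigma''$.** It suffices to prove $\|\Sigma''\|\le C^L$, because this matrix has dimension $s^2$. All expectations in this step are conditional on $\mathcal G$. For a fixed $s\times s$ matrix $W$, the bound $\|Q_u\|\le9$ gives
$$\mathbb E\langle W,D_{uv}\rangle^2\lesssim s^{-2}\|W\|_F^2,\qquad\mathbb E\|WD_{uv}\|_F^2+\mathbb E\|D_{uv}W\|_F^2\lesssim s^{-1}\|W\|_F^2.\tag{7}$$
The second bound follows by applying the first to each entry.

Fix $l\ge1$, and number the links of a path by $0,\dots,l$. For a nonempty set $J$ of links, let $\Upsilon_{J,\mathbf t}$ be the path product with the factor $D_{uv}$ on the links in $J$ and the factor $Y_uY_v^*$ on the others. Then
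$$U_l-\mathbb EU_l=\sum_{J\ne\emptyset}\operatorname*{avg}_{\mathbf t}\Upsilon_{J,\mathbf t}.$$
Apply the first bound of (7) to one noise factor and the second bound to the other noise factors. Using $1/s\lesssim L\tau^2$, we obtain
$$\mathbb E\langle W,\Upsilon_{J,\mathbf t}\rangle^2\le C^ls^{-2}s^{-(|J|-1)}\tau^{2(l+1-|J|)}\|W\|_F^2\le C^ls^{-2}\tau^{2l}L^{|J|-1}\|W\|_F^2.\tag{8}$$

The matrices $\Upsilon_{J,\mathbf t}$ and $\Upsilon_{J,\mathbf t'}$ are uncorrelated unless their noise factors use the same set of unordered pairs. For fixed $\mathbf t$, this set is a graph of maximum degree at most two. To count the matching tuples $\mathbf t'$, choose $t_1',\dots,t_l'$ in order. There are at most two choices for $t'_j$ if link $j-1$ lies in $J$, and at most $L$ choices otherwise. At least $|J|-1$ of the links $0,\dots,l-1$ lie in $J$. So at most $2^lL^{l-|J|+1}$ tuples match, out of $L!/(L-l)!\ge(L/e)^l$.

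This proportion cancels the factor $L^{|J|-1}$ in (8), and we get
$$\mathbb E\big\langle W,\operatorname*{avg}_{\mathbf t}\Upsilon_{J,\mathbf t}\big\rangle^2\le C^ls^{-2}\tau^{2l}\|W\|_F^2.$$
The inner product of $W$ with (3) has variance at most $C\|W\|_F^2$. Summing over $J$ and $l$ by Minkowski's inequality and (5) gives $\operatorname{Var}(\langle W,\hat K\rangle\mid\mathcal G)\le C^L\|W\|_F^2$, as required. ∎

#### B.1.3 Indistinguishable Spectra

In this part, $L$ and $r$ are arbitrary positive integers, and
$$b=\frac1{7\sqrt n},\qquad t=\frac b{4L^2}.$$

**Lemma 11 (Moment matching).** *There are probability measures $\nu_0,\nu_1$ on $[0,b]$ with equal moments of orders $3,\dots,L$, such that*
$$\int\theta^2d\nu_0\le\frac{t^2}6,\qquad\frac{t^2}2\le\int\theta^2d\nu_1\le\frac{2t^2}3.$$

*Proof.* We have
$$\mathsf T_L\Big(\frac{b+t}{b-t}\Big)=\cosh\Big(2L\operatorname{artanh}\frac1{2L}\Big)\le\cosh(\log3)=\frac53.$$
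By the extremal property and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[t,b]$, of total variation norm at most $5/3$, with $\int p\,d\mu=p(0)$ whenever $\deg p\le L$. Let $\mu=\mu_1-\mu_0$ be its Jordan decomposition. The two masses differ by one. So $\mu_0$ has mass at most $1/3$, and $\mu_1$ has mass in $[1,4/3]$. Set $d\nu_h=\frac{t^2}{2\theta^2}d\mu_h$ on $[t,b]$, and put the remaining mass at zero. ∎

For $\theta\in[0,b]^r$, define the kernel
$$k_\theta(x,y)=\frac12+\sum_{j=1}^r\theta_jx_jy_j,\qquad x,y\in\{\pm1\}^r.$$
Let $\mathbb Q_h$ be the law of a graph with $\theta\sim\nu_h^{\otimes r}$, uniform latent positions, and edge probabilities $\mathrm{cl}(k_\theta)$.

**Lemma 12 (Total variation).** *If $rt\le1/16$, then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le r\big(2^{-L}+e^{-1/(8b)}\big)$.*

*Proof.* Change the laws of $\theta_1,\dots,\theta_r$ from $\nu_0$ to $\nu_1$ one at a time, and consider step $j$. Under either measure $\mathbb E\theta_i\le t$, so $\mathbb Ee^{\theta_i/b}\le e^{2t/b}$. Hence $\sum_{i\ne j}\theta_i\le1/4$ except with probability at most $e^{-1/(8b)}$.

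Condition on such values of $(\theta_i)_{i\ne j}$ and on all latent coordinates except the $j$-th. A pair $e=\{u,v\}$ then has edge probability $p_e+\theta_j\sigma_u\sigma_v$, where $p_e\in[1/4,3/4]$ is fixed and the $\sigma_u$ are independent uniform signs.

Under $\otimes_e\mathrm{Bernoulli}(p_e)$, the variables $z_e=(A_e-p_e)/(p_e(1-p_e))$ are independent and centered, with $\mathbb Ez_e^2\le6$. Given $\theta_j$, the likelihood ratio with respect to this law is
$$\mathbb E_\sigma\prod_{e=\{u,v\}}(1+\theta_j\sigma_u\sigma_vz_e)=\sum_{\mathsf F\text{ even}}\theta_j^{|\mathsf F|}\prod_{e\in\mathsf F}z_e,\tag{9}$$
where an edge set $\mathsf F$ is *even* if all its degrees are even. The terms of (9) are orthogonal. We also have
$$\sum_{\mathsf F\text{ even}}(24b^2)^{|\mathsf F|}=\mathbb E_\sigma\prod_{u<v}(1+24b^2\sigma_u\sigma_v)\le\mathbb E_\sigma e^{12b^2(\sum_u\sigma_u)^2}\le(1-24nb^2)^{-1/2}=\frac75.\tag{10}$$
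The last inequality holds because the even moments of $\sum_u\sigma_u$ are at most those of $\mathcal N(0,n)$.

A nonempty even set has at least three edges. Integrating (9) against $\nu_1-\nu_0$ therefore removes every term with $|\mathsf F|\le L$. By (10), the remainder has second moment at most
$$\sum_{\mathsf F\text{ even},\ |\mathsf F|>L}(6b^2)^{|\mathsf F|}\le\frac75\,4^{-L}.$$
The conditional total variation distance is thus at most $2^{-L}$. Average over the conditioning and sum over the $r$ steps. ∎

### B.2 Proofs

#### B.2.1 Proof of Lemma 1

Since $\hat H$ and $H$ are at most two, we may assume $x\le n$. Let $H_n$ be the value of GHSIC at the empirical distribution of $(X_i)_i$. Apply the bound for means to the joint embedding and to the $M$ marginal embeddings, and telescope the tensor product. This gives $(H_n-H)^2\lesssim x/n$ with probability at least $1-Ce^{-x}$. Expanding the squared norm gives $|H_n^2-T-V(K)|\le1/n$.

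The normalized row sums of $A^m$ and $K^m$ lie in $[0,1]$. A first-order expansion of the products in $V$ therefore gives
$$\Big|V(A)-V(K)-\frac1{n^2}\sum_m\sum_{i,j}w_i^mE^m_{ij}\Big|\lesssim\sum_m\frac{\|E^m\mathbf 1_n\|^2}{n^3}\le\sum_m\frac{\|E^m\|^2}{n^2},$$
with weights $|w_i^m|\le2$ that depend only on the latent positions. Lemma 6 bounds the right side by $C/n$. Hoeffding's inequality, applied to each layer separately, bounds the linear term by $C\sqrt x/n$.

So $|\mathrm{cl}(\hat T)+V(A)-H_n^2|\le|\hat T-T|+Cx/n$ with probability at least $1-Ce^{-x}$. The first claim follows from $(\sqrt y-\sqrt z)^2\le|y-z|$ for $y,z\ge0$. The second follows by integrating the tail. ∎

#### B.2.2 Proof of Theorem 2

**Part (i).** Let $1\le x\le n$, and condition on the latent positions. Let $K^m_d$ be a best rank-$d$ approximation of $K^m$, and put
$$\rho=\max_m\|K^m-K_d^m\|_F+15\sqrt{nd}.$$
From $\|A^m-\tilde K^m\|_F\le\|A^m-K_d^m\|_F$ we get
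$$\|\tilde K^m-K^m\|_F^2-\|K^m_d-K^m\|_F^2\le2\langle E^m,\tilde K^m-K_d^m\rangle\le2\sqrt{2d}\,\|E^m\|\big(\|\tilde K^m-K^m\|_F+\|K^m_d-K^m\|_F\big).$$
On the events of Lemma 6, it follows for all $m$ that $\|\tilde K^m-K^m\|_F\le\rho$ and $\|\tilde K^m-K^m_d\|_F\le2\rho$.

Sum (2) over $i<j$, with $p^m=K^m_{ij}$. Clipping does not increase the entrywise error, so the terms with $|J|\ge2$ total at most $C\rho^2$. The $m$-th linear term is the value, at $B^l=\tilde K^l-K_d^l$, of the process
$$\xi(B)=\sum_{i<j}E^m_{ij}\prod_{l\ne m}\mathrm{cl}(K_d^l+B^l)_{ij}.$$
This process involves the noise of layer $m$ only, so the coupling plays no role. By Hoeffding's inequality, it satisfies the condition of Lemma 5, and $|\xi(0)|\lesssim n\sqrt x$ with probability at least $1-2e^{-x}$. Hence, with probability at least $1-Ce^{-x}$,
$$|\hat T-T|\lesssim n^{-2}\big(\rho^2+\rho\sqrt{nd}+\rho\sqrt x+n\sqrt x\big)\lesssim\rho^2/n^2+x/n.$$

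The matrix $K^m/n$ has the same nonzero eigenvalues as the empirical version $\hat\Gamma^m$ of $\Gamma^m$. The distance to the set of operators of rank at most $d$ is 1-Lipschitz, so
$$\frac1n\|K^m-K_d^m\|_F\le\Big(\sum_{j>d}(\lambda_j^m)^2\Big)^{1/2}+\|\hat\Gamma^m-\Gamma^m\|_F.$$
The last term is at most $C\sqrt{x/n}$ with probability at least $1-e^{-x}$. Now apply Lemma 1 with $x=\log(C/\eta)$. If this $x$ exceeds $n$, the claim is trivial.

**Part (ii).** Fix an allocation $\pi$, and let $T_\pi=s^{-2}\sum_{e\in I_a\times I_b}\prod_mK^m_e$. Let $\mathcal E$ be the event that the anchors and all cells are good in every layer. By Lemma 7, $\Pr(\mathcal E^c)\le1/n$. Let $\mathcal F$ be generated by $(X_i)_{i\in I_a\cup I_b}$ and, in each layer, by the anchor data and the pairs $(\phi_i,\psi_i)$ of cells $a$ and $b$. Write $\mathbb E_*$ for expectation given $\mathcal F$ and $\mathcal E$.

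*Independence.* By (3), every node pair used by $\hat K^m$ has one endpoint among the nodes private to layer $m$. Its other endpoint is also private to layer $m$, or lies in $I_a\cup I_b$. These sets of pairs are disjoint for different $m$, and they avoid $I_a\times I_b$.

For each $m$, collect the layer-$m$ positions of its private nodes and the layer-$m$ edges on its pairs. By Assumption 2, these $M$ collections are independent given $(X_i)_{i\in I_a\cup I_b}$. Conditioning on $\mathcal F$ and $\mathcal E$ acts on each collection separately. Under $\mathbb E_*$ we therefore have
$$\hat K^m=K^m_{I_aI_b}-B^m+\Xi^m,$$
where $K^m_{I_aI_b}$ and $B^m$ are fixed, and the $\Xi^m$ are independent and satisfy Lemma 10(ii). We now average (2) over $e\in I_a\times I_b$.

*Linear terms.* Given all positions and all edges outside $I_a\times I_b$, the variables $E_e^m$, $e\in I_a\times I_b$, are independent and centered for each $m$. Hence
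$$\mathbb E_*\Big(s^{-2}\sum_eE_e^m\prod_{l\ne m}\hat K_e^l\Big)^2\le s^{-4}\sum_e\prod_{l\ne m}\mathbb E_*(\hat K_e^l)^2\le C^L/s^2.$$

*Remaining terms.* Substitute $\Xi^m-B^m$ for each difference $z^m-p^m$ and expand. This gives at most $C$ terms of the form
$$\chi=s^{-2}\sum_eW_e\prod_{m\in J}\Xi_e^m,\qquad J\subseteq[M].$$
Here $W_e$ is a bounded product of entries $K_e^l$ and $B_e^l$, with at least $2-|J|$ factors of the second kind. Put $\delta^2=s^{-2}\sum_m\|B^m\|_F^2$.

- If $J=\emptyset$, then $|\chi|\lesssim\delta^2$ by the Cauchy–Schwarz inequality.
- If $J=\{m\}$, then $\mathbb E_*\chi^2\le s^{-4}\|W\|_F^2\|\Sigma^m\|_F\le\delta^2C^L/s$. So $\mathbb E_*|\chi|\le\delta^2+C^L/s$.
- If $J$ contains two indices $m_1\ne m_2$, then
$$\mathbb E_*\chi^2=s^{-4}\sum_{e,e'}W_eW_{e'}\prod_{m\in J}\Sigma^m_{ee'}\le C^Ls^{-4}\|\Sigma^{m_1}\|_F\|\Sigma^{m_2}\|_F\le C^L/s^2.$$

Lemma 10(i) gives $\mathbb E[\mathbf 1_{\mathcal E}\delta^2]\lesssim\varepsilon_L^2$. Clipping can only reduce the error, and it ensures $|\hat T_\pi-T_\pi|\le1$ on $\mathcal E^c$. Since $1/s\lesssim L/n$, we conclude that
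$$\mathbb E|\hat T_\pi-T_\pi|\le C\varepsilon_L^2+C^L/n.$$

For a uniformly random allocation, $T_\pi\in[0,1]$ has mean $T$ given the positions. Its average over $n^2$ independent allocations is therefore within $1/n$ of $T$ in expectation. Lemma 1 completes the proof.

**Part (iii).** Given the positions, the products $\prod_mA^m_{ij}$, $i<j$, are independent with means $\prod_mK^m_{ij}$. Hoeffding's inequality gives $|\hat T-T|\lesssim\sqrt x/n$ with probability at least $1-2e^{-x}$. Apply Lemma 1. ∎

#### B.2.3 Proof of Theorem 3

The upper bounds are derived in Section C, and $\mathfrak R_n^{(2)}\le\mathfrak R_n^{(1)}$ holds by inclusion. We prove the lower bounds.

**Assumption 2.** Let $X^1=X^2$ be uniform on $\{\pm1\}^r$, let $k^1=k^2=k_\theta$, and let $A^1=A^2$. Let the other layers be independent graphs with the constant kernel $1/2$. The eigenvalues of $k_\theta$ are $1/2,\theta_1,\dots,\theta_r$. The feature map $(2^{-1/2},\sqrt{\theta_1}x_1,\dots,\sqrt{\theta_r}x_r)$ has covariance matrix $\operatorname{diag}(0,\theta)$, so
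$$H=2^{1-M/2}\|\theta\|.$$

Take $b$ and $t$ as in Section B.1.3, and suppose that $r=r(n)\le n$ and $L=L(n)$ satisfy, for large $n$,
$$rt\le\frac1{16},\qquad t\sqrt{r/j}\le\omega_{j+1}\quad(j\in[r]),\qquad\frac{L^4}r\to0,\qquad r2^{-L}\to0.\tag{11}$$
If $\|\theta\|\le t\sqrt r$, then $\sum_j\theta_j\le1/16$, and the $j$-th largest coordinate of $\theta$ is at most $t\sqrt{r/j}$. The model then belongs to the class.

Under either prior $\nu_h^{\otimes r}$ we have $\operatorname{Var}\|\theta\|^2\le rb^2t^2=(16L^4/r)(rt^2)^2$. By Lemma 11 and Chebyshev's inequality, with probability tending to one,
$$\|\theta\|\le\tfrac12t\sqrt r\ \text{ under }\nu_0^{\otimes r},\qquad\tfrac23t\sqrt r\le\|\theta\|\le t\sqrt r\ \text{ under }\nu_1^{\otimes r}.$$
Condition each prior on its event. The two conditioned priors are supported on the class, and their values of $H$ differ by at least $2^{1-M/2}t\sqrt r/6$. By Lemma 12, the resulting laws of the data are at total variation distance $o(1)$. Under one of the two priors, every estimator therefore errs by at least half of this separation with probability at least $1/2-o(1)$. Thus $\mathfrak R_n^{(2)}(\omega)\gtrsim t\sqrt r$.

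It remains to satisfy (11).

- *Polynomial decay.* Take $L=\lceil2\log_2n\rceil$ and $r=\lfloor t^{-1/\alpha}/16\rfloor$. Then $t\sqrt{r/j}\le t(r/j)^\alpha\le(16j)^{-\alpha}\le\omega_{j+1}$, and the other conditions are immediate. We get $t\sqrt r\asymp(n\log^4n)^{-1/2+1/(4\alpha)}$.
- *Exponential decay.* Take $r=\lfloor\log n/(4\gamma)\rfloor$ and $L=\lceil2\log_2r\rceil$. For large $n$ and $j\le r$, we have $\omega_{j+1}\ge n^{-1/4}\ge t\sqrt r$, and the other conditions are again immediate. We get $t\sqrt r\asymp\sqrt{\log n/n}\,/(\log\log n)^2$.

**Assumption 3.** Let $X^1,X^2$ be uniform signs with correlation $\varrho\in\{0,1/(2\sqrt n)\}$. Give both layers the kernel $1/2+\theta xy$ with $\theta=\min\{\omega_2,1/2\}$, and keep the other layers as above. Then $H=2^{1-M/2}\theta\varrho$. The $\chi^2$-divergence between the two laws of the latent sample is at most $e^{1/4}-1$. Passing from the sample to the graphs cannot increase it. Le Cam's two-point bound gives the rate $n^{-1/2}$. ∎

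#### B.2.4 Proof of the Remark in Section 2

Take $M=2$ and $b=1/(7\sqrt n)$. Let $X^1=X^2$ be a uniform sign, with $k^1(x,y)=1/2+bxy$ and $k^2(x,y)=1/2+xy/4$. Then $H=\sqrt b/2\asymp n^{-1/4}$.

By (9) and (10), the $\chi^2$-divergence of the law of $A^1$ from the Erdős–Rényi law $G(n,1/2)$ is at most $\frac75 4^{-3}$. So we can couple $A^1$ with $\tilde A^1\sim G(n,1/2)$ such that the two agree with probability at least $7/8$. If each layer is conditioned only on its own positions, then $(\tilde A^1,A^2)$ is an admissible model with $k^1\equiv1/2$ and $H=0$. The two-point bound proves the claim. ∎

## C Optimal Tuning Parameters

Integrating the tails in Theorem 2(i) and (iii) gives the corresponding mean square bounds. In particular, $\mathfrak R_n^{(3)}(\omega)\lesssim n^{-1/2}$. Below, $u=1/(L^2\sqrt n)$, $C$ is the constant of Theorem 2(ii), and $n$ is large.

**Polynomial spectral decay.** We have $\sum_{j>d}\omega_j^2=\mathcal O(d^{1-2\alpha})$. With $d=\lceil n^{1/(2\alpha)}\rceil$, the spectral estimator has mean square error $\mathcal O(n^{-1+1/(2\alpha)})$.

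For the path estimator, splitting the sum at $j=\lceil u^{-1/\alpha}\rceil$ gives $\varepsilon_L^2=\mathcal O(u^{2-1/\alpha})$. Take $L=\lfloor c\log n\rfloor$, with $c\in(0,1]$ small enough that $C^L\le n^{1/(4\alpha)}$. The term $C^L/n$ is then negligible, and the mean square error is $\mathcal O\big((n\log^4n)^{-1+1/(2\alpha)}\big)$.

**Exponential spectral decay.** With $d=\lceil\log n/(2\gamma)\rceil$, the spectral estimator has mean square error $\mathcal O(\log n/n)$.

For the path estimator, $\varepsilon_L^2=\mathcal O(u^2\log(1/u))$. Take $L=\lfloor c\log\log n\rfloor$, with $c>0$ small enough that $C^L\le\sqrt{\log n}$. The mean square error is then $\mathcal O\big(\log n/(n(\log\log n)^4)\big)$. This proves the upper bounds in Theorem 3. ∎

## References

- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*.
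- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- E. Candès and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*.
- S. Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics*.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- A. Gretton, O. Bousquet, A. Smola and B. Schölkopf (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.
- S. Hopkins and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- F. Kalinke and Z. Szabó (2024). The minimax rate of HSIC estimation for translation-invariant kernels. *NeurIPS*.
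- W. Kong and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics*.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- S. Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*; arXiv:1112.5448.
- N. Pfister, P. Bühlmann, B. Schölkopf and J. Peters (2018). Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B*.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- C. Shen, J. Arroyo, J. Xiong and J. Vogelstein (2019). Community correlations and testing independence between binary graphs. arXiv:1906.03661.
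- Y. Song, C. Priebe and M. Tang (2023). Independence testing for inhomogeneous random graphs. arXiv:2304.09132.
- S. Thépaut and N. Verzelen (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- X. Wen and Z. Szabó (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.
- X. Wen, J. Wang and L. Zhu (2023). RKHS-based latent position random graph correlation. arXiv:2303.10690.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- J. Xu (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
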